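# EXACT ONLINE ERROR ESTIMATES FOR SPARSE RECOVERY WITH ARBITRARY MATRICES AND ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal $x^*\in\mathbb R^N$ is observed through $u=\Phi x^*+n$, and an algorithm about which nothing is known returns a vector $\hat x$. Can $\|\hat x-x^*\|$ be read off from $\Phi$, $u$ and $\hat x$? When the entries of $x^*$ occupy random positions it can, asymptotically exactly, including the part of the error in the null space of $\Phi$. A single estimate serves all algorithms. For a Poisson spike model with known signal and noise laws, we prove this for every matrix, with a finite-sample bound that is free of the dimensions. For bounded signals with unknown entries, placed in random order with random signs, we prove it under Gaussian noise for every matrix with normalized columns and bounded norm. No restricted isometry, incoherence or randomness of $\Phi$ is needed. If a few statistically invisible test spikes may be added before the algorithm runs, the estimate takes polynomial time.

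***Index Terms***— online performance guarantees, error estimation, deterministic sensing matrices, empirical Bayes

## 1. INTRODUCTION

Sparse recovery seeks a signal $x^*\in\mathbb R^N$ from the measurements

$$u=\Phi x^*+n,\qquad(1)$$

where $\Phi\in\mathbb R^{M\times N}$, typically with $M<N$, and $n$ is noise. Different solvers, and different settings of one solver, return different answers. The user must judge these answers without seeing $x^*$.

Giryes and Cevher [1] proposed *online* guarantees for this purpose. These are evaluated after execution and apply to any algorithm. Under the restricted isometry property (RIP), they bound $\|\hat x-x^*\|$ by means of the sparsity of $\hat x$ and its data error $\|u-\Phi\hat x\|$. They used the bound to select parameters for signals with random support and signs, and observed that it is off by a constant factor. Such a factor is enough to misrank two algorithms. Ideally, an online guarantee would return the error itself.

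There are two obstacles. First, the measurements do not see the null space of $\Phi$. Two outputs can have the same sparsity and the same image $\Phi\hat x$, and yet have very different errors. Second, an arbitrary algorithm may overfit any statistic of the data, including the one used to judge it.

In this paper, we show that both obstacles can be overcome. Let $\Phi$ be any matrix with unit-norm columns and bounded spectral norm, and let $n$ be white Gaussian noise. Let $x^*$ consist of arbitrary unknown numbers in $[-1,1]$, in random order and with random signs. We construct a point $\bar x(u)$ and a number $\rho(u)$ such that, for *every* algorithm,

$$\Big|\,\|\hat x-x^*\|^2-\|\hat x-\bar x(u)\|^2-\rho(u)\Big|\le\epsilon\big(N+\|\hat x-x^*\|^2\big)\qquad(2)$$

with probability at least $1-\epsilon$, once $N$ is large. The pair $(\bar x,\rho)$ does not depend on the algorithm. The algorithm is never rerun, and no measurement is held out. The guarantee holds even if the algorithm knows $(\bar x,\rho)$ and the unordered entries of $x^*$.

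Section 2 discusses an oracle estimate and earlier work. Section 3 states the guarantees. Section 4 examines the hypotheses through examples, and Section 5 concludes.

## 2. PRELIMINARIES

An *algorithm* is any measurable, possibly randomized, map from $u$ to $\mathbb R^N$. It may depend on $\Phi$ and on the law of $x^*$, even when the user does not know that law. We write $\Phi_i$ for the $i$th column of $\Phi$, and $e_i$ for the $i$th coordinate vector.

Consider first an oracle that knows the law of $x^*$, and hence $m(u)=E[x^*\mid u]$. Its natural estimate of the squared error is

$$\mathcal E(u,\hat x)=\|\hat x\|^2-2\langle\hat x,m(u)\rangle+E\|x^*\|^2.\qquad(3)$$

This estimate is unbiased, but it need not be accurate. Suppose that the observation were $x^*x^{*T}$, with a symmetric prior. The posterior would have two modes $\pm x^*$, and nobody could tell whether a given mode has squared error $0$ or $4\|x^*\|^2$.

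General results exclude such ambiguity only after adding side information and averaging over its strength [2, 3]. They do not apply to a given problem, which may sit at a phase transition. We show that the linearity of (1) excludes the ambiguity without any perturbation. We then dispense with the oracle.

Earlier exact error estimates restrict the matrix and the algorithm. For Gaussian matrices, they cover the Lasso [4], convex M-estimators [5] and Lipschitz iterations [6]. Exact asymptotics for convex estimators extend to a class of generic, nearly deterministic matrices [7]. Cross validation [8] handles any algorithm, but needs extra random measurements.

For a fixed matrix, generalized SURE [9, 10] estimates only the projection of the error on the row space, and wild refitting [11] bounds the prediction error. In overparameterized learning, bounds that depend only on the data and the output cannot be uniformly tight [12]. To our knowledge, no consistent estimate of $\|\hat x-x^*\|^2$ was known for general underdetermined matrices, even for the Lasso.

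Several of our tools have precedents.

- Moving part of the noise into the signal, and estimating the prior by recursive moments, come from empirical Bayes regression [13, 14].
- Our formula for $\bar x$ is in the spirit of Robbins [15], and our net of priors uses moment matching as in [16].
- That $o(\sqrt N)$ artificial items can hide among $N$ real ones is the principle of sample amplification [17], applied to data-dependent estimation in [18].
- Test spikes resemble the artificial stars of photometry [19] and the canaries of one-run privacy audits [20].

Finally, we use the following consequence of a theorem of Han and Niles-Weed.

**Lemma 1** ([21, Theorem 1]). *Let $P_1,\dots,P_N$ be distributions with $\chi^2(P_i\|P_j)\le D$ for all $i,j$. Let $\mathbb P$ be the law of independent draws from $P_1,\dots,P_N$, listed in uniformly random order. Let $\mathbb Q$ be the law of $N$ iid draws from their average. Then $\chi^2(\mathbb P\|\mathbb Q)\le C_D$, where $C_D$ depends only on $D$. Hence $\mathbb P(A)\le\sqrt{(1+C_D)\,\mathbb Q(A)}$ for every event $A$.*

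## 3. ONLINE GUARANTEES

We treat two settings. In the first, the signal statistics are known and the matrix and noise are unrestricted. In the second, the noise is Gaussian and the signal statistics are unknown.

In the *spike model*, $x^*=\sum_{j=1}^S s_je_{I_j}$, where $S$ is Poisson with mean $K\ge1$. The pairs $(I_j,s_j)$ are iid from an arbitrary law $\nu$ on $\{1,\dots,N\}\times[-1,1]$. We require that each position receive at most one spike on average.

**Theorem 2.** *Let $x^*$ follow the spike model. Let $\Phi$ be any matrix, and let $n$ be independent of $x^*$, with any distribution. For every algorithm and every $t>0$, the estimate (3) satisfies*

$$\big|\,\|\hat x-x^*\|^2-\mathcal E(u,\hat x)\big|\le t\Big(4\sqrt K+5K^{3/8}\log_2^{1/4}(1+2K)\,\|\hat x\|\Big)$$

*with probability at least $1-2/t^2$.*

When $\|\hat x\|^2=O(K)$, the uncertainty is $K^{7/8}$ up to a logarithm, whatever $M$ and $N$ are. By comparison, the noise term in [1] contributes order $\sigma^2K\log N$ to the squared error, and least squares on the true support has squared error of order $\sigma^2K$. At a fixed noise level, the uncertainty in Theorem 2 is negligible against both.

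In the *shuffled model*, $v\in[-1,1]^N$ is arbitrary and unknown. The signal $x^*$ lists the entries of $v$ in uniformly random order, with independent uniform signs. This includes sparse signals with random support and signs, and iid entries from any symmetric law on $[-1,1]$. Equivalently, the signal is fixed, and the sensor applies a random signed permutation that is undone only after the algorithm has run.

For the rest of this section, fix $\sigma>0$, $\Lambda\ge1$ and $\epsilon\in(0,1)$. We assume the shuffled model and

$$\|\Phi_i\|=1\ \text{ for all } i,\qquad\|\Phi\|^2\le\Lambda,\qquad n\sim\mathcal N(0,\sigma^2I).\qquad(4)$$

Every unit-norm tight frame with $N/M\le\Lambda$ qualifies, even one with repeated columns. The next theorem estimates the correlation of any bounded output with any continuous function of the entries of $x^*$.

**Theorem 3.** *Let $\phi:[-1,1]\to[-1,1]$ be continuous, and let $N\ge N_0(\sigma,\Lambda,\epsilon,\phi)$. For every $\Phi$ as in (4), there is a map $u\mapsto\xi\in[-1,1]^N$ such that*

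$$P\Big(\Big|\sum_{i=1}^Na_i\big(\phi(x_i^*)-\xi_i\big)\Big|>\epsilon N\Big)\le\epsilon\qquad(5)$$

*for every $v$ and every algorithm with output $a\in[-1,1]^N$.*

The map is given by

$$\xi_i=\mathbf 1\{|\Phi_i^Tu|\le T\}\sum_{w\in W}\hat\lambda_w\,\frac{\bar q(u-w\Phi_i)}{\bar q(u)},\qquad(6)$$

clipped to $[-1,1]$. The threshold $T$ and the finite set $W\subset\mathbb R\setminus\{0\}$ do not depend on $N$. The weights $\hat\lambda_w$ are computed from a few empirical moments of $\Phi^Tu$. The density $\bar q$ is an average of densities of $u$ over a net of priors.

Evaluating $\bar q$ may be expensive. It can be avoided by acting before the algorithm runs. Draw $d\in\mathbb R^N$ with iid entries, equal to each $w\in W$ with probability $\alpha=N^{-2/3}$ and to zero otherwise. Run the algorithm once, on $u^\circ=u+\Phi d$, without revealing $d$. Compute $\hat\lambda$ from $u^\circ$, put $\hat\lambda_0=0$, and set

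$$\xi_i=\mathbf 1\{|\Phi_i^Tu^\circ|\le T\}\,\hat\lambda_{d_i}/\alpha.\qquad(7)$$

**Theorem 4.** *For $N\ge N_0(\sigma,\Lambda,\epsilon,\phi)$, the vector (7) is computable in polynomial time. It satisfies (5) for every $v$ and every algorithm that maps $u^\circ$ to $a\in[-1,1]^N$. Given $x^*$, the laws of $u^\circ$ and $u$ differ by $O(N^{-1/6})$ in total variation.*

Thus the test spikes leave the distribution of every algorithm's output essentially unchanged. The proofs are in Appendix A. Both theorems hold for finitely many functions $\phi$ at once, by taking the union of the sets $W$. They yield our main result.

**Theorem 5.** *Let $N\ge N_0(\sigma,\Lambda,\epsilon)$. For every $\Phi$ as in (4), there are maps $\bar x(u)$ and $\rho(u)$ such that (2) holds with probability at least $1-\epsilon$, for every $v$ and every algorithm. For an algorithm run on $u^\circ$, an estimate of $\|\hat x-x^*\|^2$ with the same guarantee is computable in polynomial time.*

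*Proof.* Apply Theorem 3 with accuracy $\epsilon'=\epsilon^2/100$. The choice $\phi(s)=s$ gives $\bar x=\xi$. The choice $\phi(s)=s^2$, with all $a_i=1$, gives an estimate $\hat e$ of $\|x^*\|^2$ within $\epsilon'N$. Put $\rho=\hat e-\|\bar x\|^2$. The left side of (2) is then

$$\big|\,\|x^*\|^2-\hat e-2\langle\hat x,x^*-\bar x\rangle\big|.$$

Let $\theta=\|\hat x\|/\sqrt{\epsilon'N}$. Set $a_i=\hat x_i/\theta$ if $0<|\hat x_i|\le\theta$, and $a_i=0$ otherwise. Then $\|\hat x-\theta a\|_1\le\sqrt{\epsilon'N}\|\hat x\|$. By (5),

$$|\langle\hat x,x^*-\bar x\rangle|\le\theta\epsilon'N+2\|\hat x-\theta a\|_1\le3\sqrt{\epsilon'N}\,\|\hat x\|.$$

Since $\|\hat x\|\le\sqrt N+\|\hat x-x^*\|$, we obtain (2) with probability at least $1-2\epsilon'$. For the last claim, argue in the same way with Theorem 4 and the estimate $\|\hat x\|^2-2\theta\langle a,\xi\rangle+\hat e$. $\square$

Theorem 5 answers the selection question of [1]: among the candidate outputs, choose the one closest to $\bar x$. This rule is itself an algorithm, so (2) applies to it. It therefore matches any given candidate, up to the error terms in (2), *with no penalty for the number of candidates*. Likewise, $\bar x$ is asymptotically as accurate as any decoder that knows $v$.

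Other losses can be estimated too. For outputs in $[-1,1]^N$ and any continuous loss $L$, Theorems 3 and 4 give consistent estimates of $N^{-1}\sum_iL(\hat x_i,x_i^*)$. It suffices to approximate $L$ uniformly by a polynomial.

## 4. EXAMPLES

The following analytical examples show why the main hypotheses are needed.

**Random order example.** Let $\Phi=[I\ \ I]$, and let $s$ be a vector of random signs. The signals $(s,0)$ and $(0,s)$ give the same measurements. The squared errors of $\hat x=(u,0)$ in the two cases differ by about $N$. Random signs alone are therefore not enough.

**Random signs example.** Let $\Phi=[I\ \ {-I}]$. The signals $\pm(1,\dots,1)$ are unchanged by reordering, and both give $u=n$. The output $(1,\dots,1)$ has squared error $0$ or $4N$. Random order alone is therefore not enough.

**Unbounded norm example.** Let $\Phi$ be a single row of ones. Let all entries of $v$ equal $1$, or let all equal $1/2$. In both cases, $u$ has density at least $c/\sqrt N$ on $[-\sqrt N,\sqrt N]$, for a constant $c>0$. Even the error of $\hat x=0$ cannot be estimated consistently.

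**Noiseless example.** Let $\sigma=0$, and let $\Phi$ be block diagonal, with identical $2\times3$ blocks of pairwise non-parallel unit columns. Draw $x^*$ uniformly from $[-1,1]^N$, and let $v$ list its sorted magnitudes. Given $v$, this is the shuffled model.

Almost surely, $u$ and $v$ determine $x^*$, so one algorithm has error zero. Another algorithm draws $\hat x$ from the law of $x^*$ given $u$ alone, and has squared error of order $N$. The pair $(u,\hat x)$ has the same law in both cases. Thus Theorem 5 needs noise, although Theorem 2 does not.

**Computational example.** In the generality of Theorem 2, efficient estimation from $(\Phi,u,\hat x)$ alone would refute a standard assumption. Let $\Phi$ be uniform in $\{0,1\}^{N/2\times N}$. Take unit spikes at uniform positions, with $K=\beta N$ for a small constant $\beta$. Let the noise entries be uniform on $\{0,2,\dots,2N^3\}$. Up to $o(1)$ in total variation, $u$ can then be generated from the syndrome $\Phi x^*\bmod 2$. Exhaustive search recovers $x^*\bmod2$ from this syndrome with high probability.

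Color each spike red or blue by a fair coin. One algorithm draws $\hat x$ from the law of the red part given $x^*\bmod 2$. Another draws an independent copy of the red part. Their squared errors concentrate at different multiples of $N$.

In both cases, the syndrome is distributed as if masked by the syndrome of blue spikes that are independent of $\hat x$. The dual form of the learning parity with noise assumption says that such masks are pseudorandom. Under that assumption, no polynomial-time estimate separates the two cases.

## 5. CONCLUSIONS

When the entries of a signal occupy random positions, the error of a recovery algorithm can be estimated after execution, asymptotically exactly, and without knowing the algorithm. No isometry constants are involved.

Three limitations remain. Theorems 3–5 are uniform over matrices, signals and algorithms, but we give no explicit $N_0$. Their accuracy is $o(N)$, which suits the regime in which sparsity and measurements are proportional to $N$; sparser signals are covered at their own scale only by Theorem 2, which assumes a known law. Finally, our efficient estimate uses test spikes, and we do not know whether they can be avoided under (4).

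## A. PROOF OF THEOREMS 2, 3 AND 4

By conditioning on its coins, we may assume that the algorithm is deterministic.

### A.1. Proof of Theorem 2

Let $S_i$ count the spikes at position $i$. These are independent Poisson variables whose means $K_i\le1$ sum to $K$. We have $|x_i^*|\le S_i$, $ES_i^2\le2K_i$ and $ES_i^4\le15K_i$. Therefore

$$\operatorname{Var}\|x^*\|^2\le15K,\qquad E\|x^*\|^4\le19K^2.$$

By Jensen's inequality, $L=\|x^*-m(u)\|^2$ satisfies $EL^2\le16E\|x^*\|^4\le(18K)^2$. Also,

$$E\,2^{\max_iS_i}\le1+\sum_i(e^{K_i}-1)\le1+2K,$$

so $E\max_iS_i\le\log_2(1+2K)$.

Add an independent spike $(I,s)\sim\nu$, and put $x'=x^*+se_I$ and $u'=u+s\Phi_I$. The Mecke formula [22, Theorem 4.1] states that

$$E\sum_{j=1}^SF(I_j,s_j,x^*,u)=K\,E\,F(I,s,x',u')\qquad(8)$$

for nonnegative or integrable $F$. In particular, the law of $u'$ is absolutely continuous with respect to that of $u$, so $m(u')$ is well defined. Taking $F=L$ gives

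$$E\|x'-m(u')\|^2=EL+\frac{E[(S-K)L]}{K}\le EL+18\sqrt K.$$

Write

$$x'-m(u')=\big(x^*-m(u)\big)-\Delta,\qquad\Delta=m(u')-se_I-m(u).$$

By the linearity of (1), both $u'$ and $\Delta$ are functions of $(u,I,s)$. Given $(u,I,s)$, the vector $x^*-m(u)$ has mean zero. The two terms are thus orthogonal in $L^2$, and $E\|\Delta\|^2\le18\sqrt K$.

Now let $b(u)$ be any unit vector, and put $Z=\langle b(u),x^*-m(u)\rangle$. Since $E[Z\mid u]=0$, formula (8) gives

$$
\begin{aligned}
EZ^2&=E\Big[Z\sum_js_jb_{I_j}(u)\Big]\\
&=K\,E\big[s\,b_I(u')\langle b(u'),x'-m(u')\rangle\big]\\
&=-K\,E\big[s\,b_I(u')\langle b(u'),\Delta\rangle\big].
\end{aligned}
$$

By (8) once more, $K\,Eb_I(u')^2=E\sum_iS_ib_i(u)^2\le\log_2(1+2K)$. The Cauchy–Schwarz inequality yields

$$EZ^2\le\sqrt{18\log_2(1+2K)}\;K^{3/4}.$$

Choose $b$ so that $\hat x=\|\hat x\|\,b$. Then

$$\|\hat x-x^*\|^2-\mathcal E(u,\hat x)=\|x^*\|^2-E\|x^*\|^2-2\|\hat x\|Z.$$

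Chebyshev's inequality, applied to $\|x^*\|^2$ and to $Z$, completes the proof. $\square$

### A.2. Reduction to independent entries

We now assume (4). Let $\tau^2=\sigma^2/\Lambda$. Write $n=\Phi\zeta+n'$, where $\zeta\sim\mathcal N(0,\tau^2I)$ and $n'\sim\mathcal N(0,\sigma^2I-\tau^2\Phi\Phi^T)$ are independent. Then

$$u=\Phi z+n',\qquad z=x^*+\zeta.$$

Let $\mathcal P$ be the weakly compact set of symmetric laws on $[-1,1]$. We claim that it suffices to prove (5), for every accuracy, when $x^*$ has iid entries from an unknown $\pi\in\mathcal P$.

To see this, put $o_i=\phi(x_i^*)+\zeta_i'$, with fresh standard normal variables $\zeta_i'$. In either model, replacing $\phi(x_i^*)$ by $o_i$ changes the sum in (5) by a centered term of variance at most $N$. The new sum is a function of the pairs $(z_i,o_i)$ and of the independent variables $n'$ and $d$.

In the shuffled model, these pairs have the law $\mathbb P$ of Lemma 1. Each $P_j$ is a mixture of Gaussians with covariance $\operatorname{diag}(\tau^2,1)$ and means in $[-1,1]^2$, so $D\le e^{4/\tau^2+4}$. In the iid model with $\pi=\frac1{2N}\sum_j(\delta_{v_j}+\delta_{-v_j})$, the pairs have the law $\mathbb Q$. Lemma 1 proves the claim.

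From now on, the entries are iid from $\pi$. Fix a small $\delta>0$. Constants $C$ depend only on $\sigma,\Lambda,\phi$ and $\delta$. All limits are uniform in $\pi$, $\Phi$ and the algorithm.

Let $\gamma$ be the density of $\zeta_i$, and let $p=\pi*\gamma$ be that of $z_i$. Define

$$h(z_i)=E[\phi(x_i^*)\mid z_i],\qquad\ell_w(t)=\frac{p(t-w)}{p(t)}.$$

Since $\ell_w(z_i)=E[\gamma(\zeta_i-w)/\gamma(\zeta_i)\mid z_i]$, Jensen's inequality gives

$$E\ell_w(z_i)=1,\qquad\|\ell_w(z_i)\|_{L^k}\le e^{kw^2/(2\tau^2)}\quad(k\ge1).\qquad(9)$$

A change of variables gives the counterpart of (8):

$$E[\ell_w(z_i)F(z,u)]=E\,F(z+we_i,\,u+w\Phi_i).\qquad(10)$$

### A.3. The weights

Put $y=\Phi^Tu$ and $g_i=\mathbf 1\{|y_i|\le T\}$. We first express $\phi(x_i^*)$ through the ratios $\ell_w(z_i)$.

**Lemma 6.** *There are a threshold $T$, a finite set $W\subset\mathbb R\setminus\{0\}$, and a polynomial-time statistic $\hat\lambda(u)\in\mathbb R^W$ with $\|\hat\lambda\|_1\le C$, such that for large $N$ and all $a(u)\in[-1,1]^N$,*

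$$E\Big|\sum_ia_i\Big(\phi(x_i^*)-g_i\sum_{w\in W}\hat\lambda_w\ell_w(z_i)\Big)\Big|\le5\delta N.$$

*Proof.* Let $G=\Phi^T\Phi$. Then $G_{ii}=1$, $|G_{ij}|\le1$ and $\sum_jG_{ij}^2\le\Lambda$. So $y_i$ is centered, with variance at most $V=\Lambda+\sigma^2$. Take $T=\sqrt{V/\delta}$, so that $P(g_i=0)\le\delta$.

The variable $y_i-z_i$ is independent of $z_i$. It is centered, with variance at most $V$. By Chebyshev's inequality,

$$P(g_i=1\mid z_i=t)\le\omega(t):=\min\{1,\;V/(|t|-T)_+^2\}.$$

The function $\omega$ is integrable. For any fixed, finitely supported $\lambda$,

$$E\Big|h(z_i)-g_i\sum_w\lambda_w\ell_w(z_i)\Big|\le\delta+J(\pi,\lambda),\qquad(11)$$

where

$$J(\pi,\lambda)=\int\Big|h(t)p(t)-\sum_w\lambda_wp(t-w)\Big|\,\omega(t)\,dt.$$

*Weights for a known prior.* The translates $p(\cdot-w)$, $w\ne0$, span a dense subspace of $L^1(\omega\,dt)$. Indeed, suppose that a bounded function $\psi$ annihilates them. Since $p$ is even, continuity gives $(\psi\omega)*p=0$. The Fourier transform of $p$ is entire and not identically zero, so its zeros are isolated. Hence the Fourier transform of the integrable function $\psi\omega$ vanishes, and $\psi=0$. Density follows from the Hahn–Banach theorem.

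Thus each $\pi$ has some $\lambda$ with $J(\pi,\lambda)<\delta$. The function $J$ is convex in $\lambda$. It is weakly continuous in $\pi$ by dominated convergence, because $hp=\int\phi(s)\gamma(\cdot-s)\,\pi(ds)$.

Cover $\mathcal P$ by finitely many of the open sets $\{\pi:J(\pi,\lambda)<\delta\}$, and combine their weights by a partition of unity. This gives a finite set $W$ and a continuous map $\lambda:\mathcal P\to\mathbb R^W$ with $J(\pi,\lambda(\pi))\le\delta$ for all $\pi$.

*Estimating the prior.* Let $\kappa_2,\kappa_4,\dots$ be the even cumulants of $\pi$. The odd cumulants of $y_i$ vanish. Its cumulant of order $2k$ is $\kappa_{2k}\sum_jG_{ij}^{2k}$, plus $\sigma^2$ when $k=1$. Therefore $Q_k=N^{-1}\sum_iy_i^{2k}$ satisfies

$$EQ_k=c_k\kappa_{2k}+R_k(\kappa_2,\dots,\kappa_{2k-2}),\qquad c_k=\frac1N\sum_{i,j}G_{ij}^{2k}\in[1,\Lambda].$$

Here $R_k$ is a polynomial. Its coefficients are computable from $\Phi$ and $\sigma$, and are bounded in terms of $k$, $\Lambda$ and $\sigma$.

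The function $Q_k$ is convex in $(x^*,n)$, and

$$\|\nabla Q_k\|^2\le4k^2(\Lambda^2+\Lambda)N^{-2}\sum_iy_i^{4k-2}.$$

The convex and Gaussian Poincaré inequalities [23, Chapter 3] bound its variance by a constant times $E\|\nabla Q_k\|^2$. Hence $\operatorname{Var}Q_k=O(1/N)$ for fixed $k$. Solving the triangular system estimates any fixed number of cumulants consistently.

Cumulants separate the points of the compact set $\mathcal P$. So there are $k$ and $\eta>0$ such that $\|\lambda(\pi')-\lambda(\pi)\|_1\le\delta$ whenever the first $k$ even cumulants of $\pi'$ and $\pi$ differ by at most $\eta$. Fix a finite subset of $\mathcal P$ that is $\eta/3$-dense in these cumulants. Let $\hat\pi$ be its element nearest to the estimates, and put $\hat\lambda=\lambda(\hat\pi)$. This is a lookup in a table that does not depend on $N$. With probability $1-o(1)$, we have $\|\hat\lambda-\lambda(\pi)\|_1\le\delta$.

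*Conclusion.* By (9), $N^{-1}\sum_i\ell_w(z_i)\to1$ in $L^2$ for each $w\in W$. Together with (11), this gives, for large $N$,

$$E\sum_i\Big|h(z_i)-g_i\sum_w\hat\lambda_w\ell_w(z_i)\Big|\le4\delta N.$$

Given $(z,n')$, the vector $a$ is fixed, and the terms $\phi(x_i^*)-h(z_i)$ are independent and centered. Hence $E|\sum_ia_i(\phi(x_i^*)-h(z_i))|\le\sqrt N$. Adding the two bounds proves the lemma. $\square$

### A.4. Proof of Theorem 3

Fix $w\in W$, and let $q=q_\pi$ be the density of $u$. Write $\ell=(\ell_w(z_i))_{i\le N}$ and $H=N^{-1}\sum_i\ell_i$. By (10),

$$r_i(u):=E[\ell_i\mid u]=\frac{q(u-w\Phi_i)}{q(u)}.$$

We replace $\ell$ by $r$, and then replace $q$ by a density that does not depend on $\pi$.

**Lemma 7.** *For every $a(u)\in[-1,1]^N$, we have $E\langle a,\ell-r\rangle^2\le CN^{7/4}$.*

*Proof.* Let $I$ be an independent uniform index. Put $z'=z+we_I$, $u'=u+w\Phi_I$ and $\ell'=(\ell_w(z_i'))_i$. Let $L=\|\ell-r(u)\|^2$. By (9), $EL^2\le CN^2$ and $E(H-1)^2\le C/N$. So (10) gives

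$$E\|\ell'-r(u')\|^2=E[HL]\le EL+C\sqrt N.$$

The vectors $\ell'$ and $\ell$ differ in one coordinate, and $E\|\ell'-\ell\|^2\le E\ell_1^3+E\ell_1^2\le C$. Since $EL\le CN$, the triangle inequality in $L^2$ gives

$$E\|\ell-r(u')\|^2\le EL+C\sqrt N.$$

Given $(u,I)$, the vector $\ell-r(u)$ has mean zero. By orthogonality, $E\|r(u')-r(u)\|^2\le C\sqrt N$.

Put $Z=\langle a(u),\ell-r(u)\rangle$. Using (10) and the same mean-zero property,

$$
\begin{aligned}
EZ^2=E[Z\langle a(u),\ell\rangle]&=N\,E\big[a_I(u')\langle a(u'),\ell'-r(u')\rangle\big]\\
&=N\,E\big[a_I(u')\langle a(u'),\,\ell'-\ell+r(u)-r(u')\rangle\big].
\end{aligned}
$$

The last expression is at most $N^{3/2}(C+CN^{1/4})$. $\square$

We next define $\bar q$. Expanding $p/\gamma$ in Hermite polynomials gives

$$\|\pi*\gamma-\pi'*\gamma\|_1\le\sum_{j\ge1}\frac{\big|\int s^j\,(\pi-\pi')(ds)\big|}{\tau^j\sqrt{j!}}.$$

For large $N$, the terms beyond $j_0=\lceil8\log N/\log\log N\rceil$ sum to at most $N^{-3}$. Divide the range of the first $j_0$ moments into cubes of side $N^{-3}$, and choose one law from each occupied cube. This gives a set $\mathcal M\subset\mathcal P$ with

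$$B:=\log|\mathcal M|=o(\log^2N).$$

Every $\pi$ has some $\pi'\in\mathcal M$ with $\|\pi*\gamma-\pi'*\gamma\|_1\le N^{-2}$, and hence $\|q_\pi-q_{\pi'}\|_1\le1/N$. Set

$$\bar q=\frac1{|\mathcal M|}\sum_{\pi'\in\mathcal M}q_{\pi'},\qquad\bar r_i(u)=\frac{\bar q(u-w\Phi_i)}{\bar q(u)}.$$

**Lemma 8.** *We have $N^{-1}\sum_i|r_i-\bar r_i|\to0$ in probability.*

*Proof.* First let $\pi\in\mathcal M$, and put $f=\log(q/\bar q)$. Then $f\le B$ and $Ee^{-f}=1$, so $Ef^2\le B^2+2$. We have

$$\log(r_i/\bar r_i)=f(u-w\Phi_i)-f(u),$$

and a translation of the integral gives $E[r_if(u-w\Phi_i)]=Ef(u)$. Since $N^{-1}\sum_ir_i=E[H\mid u]$, it follows that

$$E\,\frac1N\sum_ir_i\log\frac{r_i}{\bar r_i}=E[(1-H)f(u)]\le\frac{C(B+2)}{\sqrt N}.\qquad(12)$$

Next, $\bar H=N^{-1}\sum_i\bar r_i$ is the conditional mean of $H$ given $u$ in the model where the prior is itself drawn uniformly from $\mathcal M$. Under each prior, symmetrization, Khintchine's inequality and (9) give

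$$\|H-1\|_{L^k}\le Ce^{Ck}/\sqrt N\qquad(k\ge2).$$

By Jensen's inequality and $q\le e^B\bar q$,

$$E|\bar H-1|\le e^{B/k}\Big(\int|\bar H-1|^k\,\bar q\Big)^{1/k}\le\frac{Ce^{B/k+Ck}}{\sqrt N}.\qquad(13)$$

With $k=2+\sqrt B=o(\log N)$, the right side is $N^{-1/2+o(1)}$.

For positive $r$ and $s$, we have $(\sqrt r-\sqrt s)^2\le r\log(r/s)-r+s$. Combining this with (12), (13) and $Er_i=1$ gives

$$E\,\frac1N\sum_i\big(\sqrt{r_i}-\sqrt{\bar r_i}\big)^2\to0.$$

The Cauchy–Schwarz inequality then gives $E\,N^{-1}\sum_i|r_i-\bar r_i|\to0$.

For a general $\pi$, take $\pi'\in\mathcal M$ with $\|q_\pi-q_{\pi'}\|_1\le1/N$, and let $r_i'$ be its ratios. Closeness in total variation shows that $N^{-1}\sum_i|r_i'-\bar r_i|\to0$ in probability under $q_\pi$ too. Moreover, $\vartheta=q_{\pi'}(u)/q_\pi(u)\to1$ in probability, and

$$E|r_i-\vartheta r_i'|=\|q_\pi-q_{\pi'}\|_1\le1/N.$$

Since $Er_i=1$, these facts imply the claim. $\square$

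We can now prove Theorem 3. Let $\tilde\xi$ be the vector (6) before clipping. For each $w\in W$, apply Lemma 7 to the vector $(a_ig_i)_i$, and then apply Lemma 8. Since $\|\hat\lambda\|_1\le C$,

$$\frac1N\sum_ia_i\Big(g_i\sum_w\hat\lambda_w\ell_w(z_i)-\tilde\xi_i\Big)\to0\quad\text{in probability.}$$

Choose $\delta$ small enough. Lemma 6 and Markov's inequality then prove (5) for $\tilde\xi$, with $\epsilon/2$ in place of $\epsilon$.

It remains to account for clipping. Apply the bound just proved to $a_i=\operatorname{sign}(\tilde\xi_i)\mathbf 1\{|\tilde\xi_i|>1\}$. Since $|\phi|\le1$, it gives $\|\tilde\xi-\xi\|_1\le\epsilon N/2$ with probability at least $1-\epsilon/2$. Hence (5) holds for $\xi$. $\square$

### A.5. Proof of Theorem 4

Put $z^\circ=z+d$, so that $u^\circ=\Phi z^\circ+n'$. The density of $\zeta_i+d_i$ is

$$\gamma+\alpha\sum_{w\in W}\big(\gamma(\cdot-w)-\gamma\big).$$

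Its $\chi^2$-divergence from $\gamma$ is at most $C\alpha^2$. Given $x^*$, the laws of $(z^\circ,u^\circ)$ and $(z,u)$ therefore differ by at most $C\alpha\sqrt N=CN^{-1/6}$ in total variation. This proves the last claim of the theorem.

From here on, evaluate $a$, $g$ and $\hat\lambda$ at $u^\circ$. The total variation bound, Lemma 6 and Markov's inequality show that

$$\Big|\sum_ia_i\Big(\phi(x_i^*)-g_i\sum_w\hat\lambda_w\ell_w(z_i^\circ)\Big)\Big|\le\frac{\epsilon N}2\qquad(14)$$

with probability at least $1-10\delta/\epsilon-o(1)$.

Let $p^\circ$ be the density of $z_i^\circ$. Given $(z^\circ,n')$, the vectors $a$ and $g$ are fixed, and the $d_i$ are independent. The variable $\mathbf 1\{d_i=w\}/\alpha$ has conditional mean

$$\mu_{iw}=p(z_i^\circ-w)/p^\circ(z_i^\circ).$$

Consequently,

$$E\Big(\sum_ia_ig_i\Big(\frac{\mathbf 1\{d_i=w\}}{\alpha}-\mu_{iw}\Big)\Big)^2\le\frac N\alpha=N^{5/3}.$$

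Also, $p^\circ-p=\alpha\,p\sum_{w'\in W}(\ell_{w'}-1)$, so (9) gives

$$E\big|\mu_{iw}-\ell_w(z_i^\circ)\big|=\int\ell_w\,|p-p^\circ|\le C\alpha.$$

Replacing $\ell_w(z_i^\circ)$ by $\mathbf 1\{d_i=w\}/\alpha$ in (14) therefore changes the sum by $o(N)$ in probability. The result is the sum in (5), with $\xi$ given by (7). Taking $\delta=\epsilon^2/20$ proves (5) in the iid model, and Section A.2 transfers it to the shuffled model.

The computation requires only $\Phi d$, $\Phi^Tu^\circ$, the matrix $G$, a fixed number of moments and one table lookup. $\square$

## B. REFERENCES

[1] R. Giryes and V. Cevher, "Online performance guarantees for sparse recovery," in *ICASSP*, 2011.

[2] A. Montanari, "Estimating random variables from random sparse observations," *European Trans. Telecommunications*, vol. 19, 2008.

[3] J. Barbier, "Overlap matrix concentration in optimal Bayesian inference," *Information and Inference*, vol. 10, 2021.

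[4] M. Bayati, M. A. Erdogdu, and A. Montanari, "Estimating LASSO risk and noise level," in *NIPS*, 2013.

[5] P. C. Bellec, "Out-of-sample error estimate for robust M-estimators with convex penalty," arXiv:2008.11840.

[6] P. C. Bellec and K. Tan, "Uncertainty quantification for iterative algorithms in linear models with application to early stopping," arXiv:2404.17856.

[7] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality in regularized linear regression with nearly deterministic sensing matrices," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[8] R. Ward, "Compressed sensing with cross validation," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[9] Y. C. Eldar, "Generalized SURE for exponential families: Applications to regularization," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[10] R. Giryes, M. Elad, and Y. C. Eldar, "The projected GSURE for automatic parameter tuning in iterative shrinkage methods," *Applied and Computational Harmonic Analysis*, vol. 30, 2011.

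[11] M. J. Wainwright, "Wild refitting for black box prediction," arXiv:2506.21460.

[12] M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger, "Fantastic generalization measures are nowhere to be found," in *ICLR*, 2024.

[13] Z. Fan, L. Guan, Y. Shen, and Y. Wu, "Gradient flows for empirical Bayes in high-dimensional linear models," arXiv:2312.12708.

[14] Z. Fan, Y. Shen, H. Wang, and Y. Wu, "Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity," arXiv:2608.16771.

[15] H. Robbins, "An empirical Bayes approach to statistics," in *Proc. Third Berkeley Symposium*, 1956.

[16] S. Ghosal and A. W. van der Vaart, "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities," *Annals of Statistics*, vol. 29, 2001.

[17] B. Axelrod, S. Garg, V. Sharan, and G. Valiant, "Sample amplification: Increasing dataset size even when learning is impossible," in *ICML*, 2020.

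[18] V. Feldman, S. Kale, M. Majid, and K. Talwar, "Data-dependent probability estimation via sample amplification," arXiv:2611.28399.

[19] P. B. Stetson and W. E. Harris, "CCD photometry of the globular cluster M92," *Astronomical Journal*, vol. 96, 1988.

[20] T. Steinke, M. Nasr, and M. Jagielski, "Privacy auditing with one (1) training run," in *NeurIPS*, 2023.

[21] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341.

[22] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[23] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
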